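# A Tight Augmentation-Speed Tradeoff for Consistent Updates of Small Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A software-defined network that reroutes traffic switch by switch has to avoid both transient loops and transient congestion. Henzinger, Paz, Pourdamghani and Schmid (SOSR 2022) proposed to speed up such updates by briefly oversubscribing links, and measured the resulting tradeoff in simulations. We determine its worst case for unsplittable flows that are small compared with the link capacities.

Suppose all paths have at most $L$ links. For every $R\ge 192L+2$ we construct a loop-free $R$-round schedule, without packet tags, that loads each link to at most $1+1/(R-2)$ times its capacity plus $O(\sqrt L\log R)$ times the largest demand. The factor is exactly optimal, and the additive term is optimal up to the logarithm. Hence, for sufficiently small flows, an update with augmentation $1+\epsilon$ takes $\Theta(L+1/\epsilon)$ rounds in the worst case: the costs of loop freedom and of congestion add. We also show that they multiply, to $\Theta(L/\epsilon)$, once small flows must keep visiting a waypoint. The known Greedy and Delay algorithms can need $\Omega(L/\epsilon)$ rounds even without waypoints.

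## 1 Introduction

Programmable networks can change their routes whenever demand shifts, a link fails, or a policy is revised. How often they can afford to do so depends on how long a safe change takes. Switches apply new rules at unpredictable times, so a controller proceeds in rounds and waits for one set of switches to finish before contacting the next. Every mixture of old and new rules that can arise within a round should be free of loops and should respect link capacities [7].

The worst-case cost of each requirement alone is understood. Rerouting one flow without loops can take $\Theta(L)$ rounds, where $L$ is the path length [15]. If flows can be split and packets carry version tags, loops are not an issue, and about $1/\epsilon$ steps suffice when an $\epsilon$ fraction of each link is spare [12]. For unsplittable flows without tags the two requirements interact. A consistent schedule need not exist, and deciding whether it does is NP-hard [1].

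Henzinger, Paz, Pourdamghani and Schmid [11] suggested tolerating a bounded overload during the update, which they call *augmentation*. They proved that doubling the capacities makes every schedule congestion-free, and that feasibility is NP-hard for factors slightly below two. In their simulations, much smaller factors already shortened schedules considerably. This leaves open how many rounds a given augmentation below two can guarantee.

A natural approach for small flows is to divide them into about $1/\epsilon$ batches and move one batch at a time, which takes $O(L/\epsilon)$ rounds. This looks hard to improve. Some flows, under every loop-free schedule, spend $\Omega(L)$ rounds occupying both a link they are leaving and a link they are moving to. It seems that only an $O(\epsilon)$ fraction of the traffic could be in this condition at once. We show that the product can nevertheless be replaced by a sum.

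### 1.1 Our Contributions

Our main result (Theorem 1) is a loop-free schedule with $R$ rounds, for any $R\ge192L+2$, in which the load of each link $e$ is at most
$$\Big(1+\frac1{R-2}\Big)c_e+O(\sqrt L\log R)\,d_e .$$
Here $c_e$ is the capacity of $e$, and $d_e$ is the largest demand that moves onto or off $e$. The bound does not depend on the topology, the size of the network, or the number of flows.

The factor $1+1/(R-2)$ is necessary even when arbitrarily small flows merely trade places on two links. An additive term of order $\sqrt L\,d_e$ is necessary for any number of rounds (Theorem 3). Thus, for $R\ge192L+2$ and in the limit of small flows, the worst-case tradeoff curve is exactly $1+1/(R-2)$, and loop freedom has no effect on it. For sufficiently small flows, augmentation $1+\epsilon$ requires $\Theta(L+1/\epsilon)$ rounds in the worst case (Corollary 4).

Henzinger et al. also ask how waypoint enforcement affects the tradeoff. For sufficiently small flows, one waypoint per flow raises the worst case to $\Theta(L/\epsilon)$ rounds. The same lower bound applies to their Greedy and Delay algorithms without any waypoints (Theorem 5).

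The key step concerns a single flow (Theorem 2). We construct a random loop-free schedule under which the probability of using each link is bounded by a linear interpolation between the old and the new path. The distribution depends only on the two paths and the number of rounds. Existing discrepancy bounds then let us choose one schedule per flow.

### 1.2 Organization

We set up the model in §2 and state the upper and lower bounds in §3. The schedules are constructed and analyzed in §4. We discuss further literature in §5 and open questions in §6. Appendix A contains the remaining proofs.

## 2 Modelling Consistent Updates with Augmentation

We work in the model of [11]. The network is a directed graph $G=(V,E)$ with link capacities $c_e>0$.

**Definition 1 (Flow pairs).** An instance consists of $k$ flow pairs. Pair $i$ has a demand $d_i>0$ and two simple paths from its source $s_i$ to its terminal $t_i\neq s_i$: the *old* path $F_i^o$ and the *new* path $F_i^u$. The old paths together respect the capacities, and so do the new paths.

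Each pair has its own forwarding rules. A node forwards along its old link until it is *updated*, and along its new link afterwards. If the respective link does not exist, the node has no rule. A *state* of a pair is the set of its updated nodes. The *route* in a state is the walk from the source that follows the rules.

**Definition 2 (Schedule).** An $R$-round schedule gives each pair a chain of states $\emptyset=Z_0\subseteq\dots\subseteq Z_R$, where $Z_R$ consists of all nodes of its two paths except the terminal. The *states of round $r$* are all sets $Z$ with $Z_{r-1}\subseteq Z\subseteq Z_r$.

We write $L$ for an upper bound on the number of links in a path. A node is *common* to a pair if it lies on both of its paths. Let $D$ be the largest number of common nodes in one strongly connected component of any $F_i^o\cup F_i^u$. Then $1\le D\le L$.

### 2.1 Loop Freedom

A schedule is *loop-free* if, for every pair and every state of every round, the rules contain no directed cycle and the route reaches the terminal. It is *relaxed loop-free* [15] if only the second condition is required. It *enforces a waypoint* of a pair, that is, a designated common node, if all these routes visit that node [16].

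Rules that no traffic can reach are harmless as long as they close no cycle. So the nodes that lie only on the new path can all be updated in the first round, and those only on the old path in the last. One could instead insist that no rule ever points to a non-terminal node without a rule. This adds at most $2L$ rounds to our schedules and leaves the $\Theta(L+1/\epsilon)$ and $\Theta(L/\epsilon)$ bounds unchanged.

### 2.2 Congestion Freedom

A pair *uses* link $e$ in round $r$ if its route contains $e$ in some state of that round. The *load* of $e$ in round $r$ is the total demand of the pairs that use it. This is the worst case over all orders in which the updates of the round can take effect.

**Definition 3 (Valid schedule).** A schedule is $(\times\alpha)$-valid if every link $e$ has load at most $\alpha c_e$ in every round.

Let $d_e$ be the largest demand of a pair that has $e$ on exactly one of its paths, or $0$ if there is none.

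**Definition 4 (Small flows).** An $(L,\delta)$-instance has paths of at most $L$ links and satisfies $d_e\le\delta c_e$ for every link $e$.

Some restriction on flow sizes is unavoidable. Two flows that each fill a link cannot trade places with any augmentation below two.

## 3 Theoretical Analysis

We first state the guarantees of our schedules, and then show that they cannot be substantially improved.

### 3.1 Upper Bounds

**Theorem 1.** For every instance and every integer $T\ge192D$, there is a loop-free schedule with $T+2$ rounds in which the load of each link $e$ never exceeds
$$\Big(1+\frac1T\Big)c_e+O(\sqrt L\log T)\,d_e .$$
For relaxed loop freedom, the same holds whenever $T\ge192(2\lfloor\log_2D\rfloor+3)$. The schedule can be computed deterministically on a unit-cost real RAM, in time polynomial in $T$ and the size of the instance.

Theorem 1 rests on the following statement about one pair. Here and in §4 we number the rounds from $0$ to $T+1$.

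**Theorem 2.** Fix one flow pair and an integer $T\ge192D$. There is a random loop-free schedule whose route is the old path throughout round $0$ and the new path throughout round $T+1$, and which satisfies, for $1\le r\le T$,
$$\Pr[e\text{ is used in round }r]\le\begin{cases} r/T & \text{if } e\in F^u\setminus F^o,\\ 1-(r-1)/T & \text{if } e\in F^o\setminus F^u.\end{cases}$$
For relaxed loop freedom, $T\ge192(2\lfloor\log_2D\rfloor+3)$ suffices.

To see the connection, fix a link $e$. Let $O_e$, $N_e$ and $B_e$ be the total demands of the pairs that have $e$ only on their old path, only on their new path, and on both. If every pair follows Theorem 2, the expected load of $e$ in round $r$ is at most
$$
\begin{aligned}
B_e+\Big(1-\frac{r-1}T\Big)O_e+\frac rTN_e
&=\Big(1-\frac rT\Big)(B_e+O_e)+\frac rT(B_e+N_e)+\frac{O_e}T\\
&\le\Big(1+\frac1T\Big)c_e .
\end{aligned}\tag{1}
$$
We prove both theorems in §4.

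### 3.2 Lower Bounds

**Theorem 3.** Let $L\ge5$ and $\delta>0$.

- **(a)** There is a $(3,\delta)$-instance in which every loop-free $(\times\alpha)$-valid schedule with $R$ rounds has $R\ge3$ and $\alpha\ge1+1/(R-2)$.
- **(b)** There is an $(L,\delta)$-instance in which every loop-free schedule has at least $L-3$ rounds.
- **(c)** There is an instance with unit demands, $D=1$ and paths of at most $L$ links in which every loop-free schedule exceeds some capacity by at least $\sqrt L/4$.

*Proof of (a).* Take disjoint links $e_1,e_2$ and an integer $K\ge1/\delta$. There are $2K$ unit flows, each with a private source and terminal attached to both links. Half of them move from $e_1$ to $e_2$, and half from $e_2$ to $e_1$. All capacities are $K$.

A source cannot be updated in the first round, since its new successor may not have a rule yet. It cannot be updated in the last round, since its old successor may have lost its rule. So $R\ge3$, and some round updates at least $2K/(R-2)$ sources. In that round these flows use both $e_1$ and $e_2$, and every other flow uses one of them. One of the two links therefore has load at least $K+K/(R-2)$. ∎

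Part (b) is the lower bound of [15], and part (c) adapts the Hadamard example from discrepancy theory [20]. Both are proved in Appendix A.

**Corollary 4.** There is an absolute constant $\gamma>0$ such that the following holds for all $L\ge5$ and $\delta>0$.

- **(a)** For $R\ge192L+2$, the least $\alpha$ such that every $(L,\delta)$-instance has a loop-free $(\times\alpha)$-valid $R$-round schedule satisfies
$$1+\frac1{R-2}\le\alpha\le1+\frac1{R-2}+O(\delta\sqrt L\log R).$$
- **(b)** Let $0<\epsilon\le1$ and $\delta\le\gamma\epsilon/(\sqrt L\log(L/\epsilon))$. In the worst case over $(L,\delta)$-instances, the shortest loop-free $(\times(1+\epsilon))$-valid schedule has $\Theta(L+1/\epsilon)$ rounds.

*Proof.* Part (a) combines Theorems 1 and 3(a). For (b), apply Theorem 1 with $T=\max\{192L,\lceil2/\epsilon\rceil\}$. If $\gamma$ is small enough, the additive term is at most $\epsilon c_e/2$. The lower bound follows from Theorem 3(a) and (b). ∎

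Our schedules deliberately route flows over shortcuts that skip nodes of both paths. A waypoint can forbid this, and then batching is optimal up to a constant factor.

**Theorem 5.** Let $L,\epsilon,\delta$ be as in Corollary 4(b), with $\gamma$ sufficiently small.

- **(a)** Consider $(L,\delta)$-instances with one waypoint per pair, in which each pair on its own has a loop-free schedule enforcing its waypoint. In the worst case, the shortest loop-free $(\times(1+\epsilon))$-valid schedule enforcing all waypoints has $\Theta(L/\epsilon)$ rounds.
- **(b)** There is an $(L,\delta)$-instance without waypoints in which every $(\times(1+\epsilon))$-valid schedule obtained by delaying the per-pair Greedy schedules of [11] has at least $(L-3)/\epsilon$ rounds.

The proof is in Appendix A.

## 4 Algorithms

In §4.1–§4.4 we fix one flow pair and prove Theorem 2. The union of its two paths is a chain of strongly connected components. Between consecutive components the flow has only two options, so the time at which it switches must have exactly the right distribution. Inside a component, random shortcuts lower the expected use of all links at once. This saving pays for the short period in which the slow, loop-avoiding updates take place.

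In §4.5 we combine the schedules of all pairs.

### 4.1 Components and Gates

Nodes only on the new path are updated in round $0$, and nodes only on the old path in round $T+1$. It remains to schedule the set $W$ of common nodes other than $t$ in rounds $1,\dots,T$. From now on, states are subsets of $W$.

Cut both paths at the common nodes, and call the pieces *old arcs* and *new arcs*. They form a multigraph $H$ on the common nodes. A link on both paths gives two parallel arcs, and every other link of the pair lies on exactly one arc. A state selects one outgoing arc at each node of $W$. Its cycles and its route in $H$ correspond to those in $G$.

Both paths are Hamiltonian in $H$. Hence both traverse each strongly connected component of $H$ in one stretch, and they visit the components in the same order
$$C_0=\{s\},\ C_1,\ \dots,\ C_q=\{t\}.$$
For $j<q$, exactly two arcs leave $C_j$, one old and one new, and both enter $C_{j+1}$. We call them *gate $j$*. All other arcs are *inner*. A route that reaches $t$ uses exactly one arc of every gate, and any cycle lies within one component.

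### 4.2 Creating Slack with Shortcuts

Let $x_0,\dots,x_n$ be the common nodes in the order of the old path. A new arc from $x_a$ to $x_b$ is *forward* if $b>a$. It then *covers* the old arcs leaving $x_a,\dots,x_{b-1}$. Updating only tails of forward arcs creates no cycle.

Suppose $S$ is a set of forward arcs, no two of which cover the same old arc, and let $X$ be the set of their tails. The route in state $X$ consists of $S$ and the old arcs not covered by $S$. We denote it by $P_S$.

**Lemma 6.** There is a random set $S$ of this kind, determined by a uniform choice among 12 outcomes, such that $P_S$ contains

- each new gate arc with probability exactly $1/4$;
- each inner new arc with probability at most $1/4-1/12$;
- each inner old arc with probability at most $3/4-1/12$.

*Proof.* The old arc of a gate is covered only by the new arc of that gate.

An inner old arc $(x_a,x_{a+1})$ is covered by at least two forward arcs. Indeed, its ends lie in one component, so some arc enters $\{x_0,\dots,x_a\}$ from outside, and that arc must be new. The new path starts inside this set and ends outside, so it leaves the set at least twice.

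Choose an inclusion-minimal family $\Phi$ of forward arcs that covers every old gate arc, and covers every inner old arc at least twice. It contains all new gate arcs.

No old arc is covered by five members of $\Phi$. Otherwise, among those five, mark two with the earliest tails and two with the latest heads. Everything covered by an unmarked one is covered by two marked ones, which contradicts minimality. Since the arcs cover intervals, greedy coloring from left to right gives $\Phi$ four colors such that arcs of the same color cover disjoint sets.

Choose a color uniformly. With probability $2/3$, let $S$ consist of all arcs of that color. Otherwise let $S$ consist of only the gate arcs of that color.

A new gate arc lies in $S$ with probability $1/4$, and an inner new arc with probability at most $1/6$. An inner old arc is covered by two members of $\Phi$ of different colors. Each of them lies in $S$ with probability at least $1/6$, and these events are disjoint. So the old arc lies on $P_S$ with probability at most $2/3$. ∎

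### 4.3 Finishing a Component

Let $h=D$ for loop freedom, and $h=2\lfloor\log_2D\rfloor+3$ for relaxed loop freedom. The next lemma updates a whole component in $h$ steps. If traffic keeps entering at the same node, its exit changes at most once.

**Lemma 7.** Let $C\ne\{t\}$ be a component, let $v\in C$, and let $Y_0\subseteq C$ consist of tails of forward arcs. There are sets $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_h=C$ with the following property. Let $i^*$ be the least index such that, in state $Y_{i^*}$, the walk from $v$ leaves $C$ by the new gate arc. Then in every state $Y$ with $Y_{i-1}\subseteq Y\subseteq Y_i$:

1. the walk from $v$ leaves $C$, by the old gate arc if $i<i^*$ and by the new gate arc if $i>i^*$;
2. except in the relaxed case, the rules contain no cycle in $C$.

*Proof.* We treat loop freedom here and the relaxed case in Appendix A. Let $Q_i$ consist of the last $\min\{i,|C|\}$ nodes of $C$ on the new path, and put $Y_i=Y_0\cup Q_i$. Consecutive sets differ in at most one node, so only the states $Y_i$ need checking.

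In state $Y_i$, a walk that reaches $Q_i$ follows the new path out of $C$. Every node outside $Q_i$ points forward in the old order. Hence there is no cycle.

The walk from $v$ agrees with its walk in state $Y_0$ until it meets $Q_i$. It therefore leaves by the new gate arc exactly when the walk in state $Y_0$ either meets $Q_i$ or already leaves by that arc. This condition is monotone in $i$, and it holds for $i=h$. ∎

### 4.4 A Random Schedule for One Flow

Put $\lambda=T/192$, so that $\lambda\ge h\ge1$. We define a *late* schedule, which takes its shortcuts near the start and finishes the components in the second half. We then mix it with its mirror image.

**The late schedule.** Draw $S$ as in Lemma 6, and let $X$ be its set of tails. Independently, draw $y$ uniformly from $(0,1]$ and set
$$r_0=\lceil24\lambda y\rceil,\qquad u=96\lambda+72\lambda y .$$
Divide $(96\lambda,168\lambda]$ into 72 half-open slots of length $\lambda$, numbered from 1. Let $u^*=u+\lambda$ if $u$ lies in an odd slot, and $u^*=u-\lambda$ otherwise. Then $u^*$ is also uniform on $(96\lambda,168\lambda]$, and $|\lceil u\rceil-\lceil u^*\rceil|\ge h$. Put $r_1=\min\{\lceil u\rceil,\lceil u^*\rceil\}$.

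Give gate $j$ the *switching round*
$$\tau_j=\begin{cases}r_0&\text{if its new arc is in }S,\\ \lceil u\rceil&\text{otherwise, for even }j,\\ \lceil u^*\rceil&\text{otherwise, for odd }j.\end{cases}$$
Give each component an *entry node*. For $C_0$ it is $v_0=s$. For $0<j<q$, let $v_j$ be the head of the new arc of gate $j-1$ if $\tau_{j-1}\le\tau_j$, and the head of its old arc otherwise.

In round $r_0$, update $X$. For each $j<q$, apply Lemma 7 to $C_j$, $v_j$ and $Y_0=X\cap C_j$. Perform step $i$, which updates $Y_i\setminus Y_{i-1}$, at the following time.

- If $\tau_j=r_0$, then $P_S$ enters $C_j$ at $v_j$ and leaves by the new gate arc, so $i^*=0$. Perform step $i$ in round $r_1-h-1+i$.
- If $\tau_j>r_0$, then the tail of the new gate arc is not in $X$, so $i^*\ge1$. Perform step $i$ in round $\tau_j-i^*+i$.

All steps fall between round $r_1-h$ and round $\max\{\lceil u\rceil,\lceil u^*\rceil\}+h-1$. They therefore lie in $[u-2\lambda,u+2\lambda]$, which is after $r_0$ and before $T$.

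**Lemma 8.** The late schedule is loop-free (relaxed loop-free in the relaxed case). In every state of round $r$, the route crosses gate $j$ by the old arc if $r<\tau_j$, and by the new arc if $r>\tau_j$.

*Proof.* For $r<r_0$ the state is empty. For $r=r_0$ it is a subset of $X$, so there is no cycle and only gates with $\tau_j=r_0$ can be crossed by their new arc.

Now let $r>r_0$. We show by induction on $j$ that the route leaves $C_j$, and does so by the stated arc. Call $r$ *critical* for $C_j$ if one of the $h$ steps of $C_j$ is performed in round $r$, or if $\tau_j=r_0$ and $r<r_1$.

If $r$ is not critical, there are two possibilities. Either all of $C_j$ has been updated and $r>\tau_j$, or only $X\cap C_j$ has been updated and $r<\tau_j$. Every walk in $C_j$ leaves by the new arc in the first case and by the old arc in the second.

If $r$ is critical, we claim that the route enters $C_j$ at $v_j$. This is trivial for $j=0$. For $j>0$ it follows from the induction hypothesis in each of three cases.

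- If $\tau_{j-1}=r_0$, then $r>\tau_{j-1}$ and $\tau_{j-1}\le\tau_j$.
- If $\tau_{j-1}>r_0=\tau_j$, then $r<r_1\le\tau_{j-1}$.
- If both switching rounds exceed $r_0$, then $|\tau_j-\tau_{j-1}|\ge h$ and $|r-\tau_j|<h$. So $r$ and $\tau_j$ lie strictly on the same side of $\tau_{j-1}$.

If $\tau_j>r_0$, Lemma 7 now gives the required exit, because step $i^*$ is performed in round $\tau_j$. If $\tau_j=r_0$, then $i^*=0$, so the walk from $v_j$ leaves by the new arc both before and during the steps.

Finally, outside the relaxed case, no component ever contains a cycle, by Lemma 7(2). ∎

**Charging the arcs.** We bound the arcs used in round $r$ by a simpler set of *charged* arcs. The old arc of gate $j$ is charged if $r\le\tau_j$, and its new arc is charged if $r\ge\tau_j$. Inner arcs are charged according to the phase of the round.

| Phase | Rounds | Inner old arcs charged | Inner new arcs charged |
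|---|---|---|---|
| waiting | $r<r_0$ | all | none |
| shortcut | $r=r_0$ | all | those on $P_S$ |
| resting | $r_0<r<u-2\lambda$ | those on $P_S$ | those on $P_S$ |
| busy | $u-2\lambda\le r\le u+2\lambda$ | all | all |
| done | $r>u+2\lambda$ | none | all |

By the construction and Lemma 8, every used arc is charged. Define
$$p(x)=\tfrac14\Pr[24\lambda y\le x]+\tfrac34\Pr[u\le x],$$
$$\Delta(r)=\Pr[r\text{ is busy}]-\tfrac1{12}\Pr[r\text{ is resting}].$$

**Lemma 9.** In round $r$ of the late schedule, a new gate arc is charged with probability $p(r)$, and an old gate arc with probability $1-p(r-1)$. For inner new and inner old arcs, the probabilities are at most $p(r)+\Delta(r)$ and $1-p(r-1)+\Delta(r)$, respectively.

*Proof.* By Lemma 6, $\Pr[\tau_j\le r]=p(r)$ for every integer $r$. This proves the claim for gates.

For inner arcs, fix $y$ and put
$$g(r)=\tfrac14\mathbf 1[r_0\le r]+\tfrac38\mathbf 1[u\le r]+\tfrac38\mathbf 1[u^*\le r].$$
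The average of $g(r)$ over $y$ is $p(r)$. We compare the probability over $S$ that an arc is charged with its *budget*, which is $g(r)$ for a new arc and $1-g(r-1)$ for an old arc.

- In the waiting and shortcut phases, old arcs have budget $1$. A new arc is charged only for $r=r_0$, with probability at most $1/6$ against a budget of $1/4$.
- In the resting phase, $g(r)=g(r-1)=1/4$. By Lemma 6, every inner arc is at least $1/12$ below its budget.
- In the busy phase, an arc exceeds its budget by at most $1$.
- In the done phase, new arcs have budget $1$, and old arcs are not charged.

Averaging over $y$ proves the lemma. ∎

**Lemma 10.** For $1\le r\le T$ and $r'=T+1-r$, we have $\Delta(r)+\Delta(r')\le0$.

*Proof.* Assume $r\le r'$. Busy rounds lie in $(94\lambda,170\lambda]$. If $r'>170\lambda$, then $r<22\lambda+1$, so neither round is ever busy and we are done.

Otherwise $r-1\ge22\lambda$. Round $r$ can fail to be resting in two ways. The first is $r_0\ge r$, which requires $24\lambda y>22\lambda$ and has probability at most $1/12$. The second is $u\le r+2\lambda$, which requires $u\le99\lambda$ and has probability at most $1/24$. So $r$ is resting with probability at least $7/8$.

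Next we add the lengths of the two sets of values of $u$ that make $r$ and $r'$ busy. If $r+2\lambda\le96\lambda$, only $r'$ contributes, and it contributes at most $4\lambda$. Otherwise the sum is at most
$$(r+2\lambda-96\lambda)+(r'+2\lambda-96\lambda)=4\lambda+1\le5\lambda .$$
Therefore $\Delta(r)+\Delta(r')\le\frac5{72}-\frac1{12}\cdot\frac78<0$. ∎

**The early schedule.** Exchange the old and the new path. This preserves the components and the gates. Let $Z'_0\subseteq\dots\subseteq Z'_T$ be the late schedule of the exchanged pair, and run it backwards by setting $Z_r=W\setminus Z'_{T-r}$.

Round $r$ of this schedule has the same sets of rules as round $T+1-r$ of the exchanged schedule. It therefore inherits (relaxed) loop freedom, and we charge the same arcs.

*Proof of Theorem 2.* Use the late or the early schedule, each with probability $1/2$.

The function $p$ is the distribution function of the density $2/T$ on $(0,24\lambda]\cup(96\lambda,168\lambda]$. Up to endpoints, the reflection $x\mapsto T-x$ maps this set onto its complement in $[0,T]$. Hence
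$$p(x)+1-p(T-x)=2x/T\qquad(0\le x\le T).$$

Apply Lemma 9 to round $r$ of the original pair and to round $T+1-r$ of the exchanged pair. By Lemma 10, the two terms $\Delta$ can be dropped from the sum. So a new arc is charged in round $r$ with probability at most
$$\tfrac12\big(p(r)+1-p(T-r)\big)=\frac rT ,$$
and an old arc with probability at most
$$\tfrac12\big(1-p(r-1)+p(T-r+1)\big)=1-\frac{r-1}T .$$
A link on exactly one of the two paths is used only if its arc is charged. ∎

### 4.5 Scheduling All Flows

The pairs could simply draw their schedules independently, knowing nothing about capacities or about each other. By (1), Bernstein's inequality and a union bound, with probability at least $1-\eta$ all loads are then at most
$$(1+1/T)c_e+O\big(\sqrt{c_ed_e\Lambda}+d_e\Lambda\big),\qquad\Lambda=\log(|E|T/\eta).$$
To remove the dependence on the network size and the square root of the capacity, we coordinate the choices. We use the algorithmic form of the recent solution of the Komlós problem [9].

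**Fact 11 (Guo, Fang and Lu [10, Theorem 1.1]).** Given a real matrix $A$ whose columns have Euclidean norm at most $1$, a sign vector $z$ with $\|Az\|_\infty\le8272$ can be found deterministically in polynomial time on a unit-cost real RAM.

**Lemma 12.** Let $A$ have $k$ columns, entries in $[0,1]$, and at most $2L$ nonzero entries per column. For every integer $N\ge2$, one can find $\omega_1,\dots,\omega_k\in[N]=\{1,\dots,N\}$ such that, for every row $a$ of $A$ and every interval $J\subseteq[N]$,
$$\Big|\sum_{i:\,\omega_i\in J}a_i-\frac{|J|}N\sum_ia_i\Big|=O(\sqrt L\log N).$$
The running time is polynomial in $N$ and the size of $A$, in the model of Fact 11.

*Proof.* First, for any set $M$ of columns and any $\theta\in[0,1]$, we can find $M'\subseteq M$ with $|a(M')-\theta a(M)|=O(\sqrt L)$ for all rows $a$. Here $a(M)=\sum_{i\in M}a_i$. This is the rounding argument of [14]. Give each column the value $\theta$, truncated to $\lceil\log_2k\rceil$ binary digits, which changes each row sum by at most $1$. Then eliminate the digits from last to first. For digit $b$, apply Fact 11 to the columns in which that digit is $1$, and add $\pm2^{-b}$ according to the signs. This changes each row sum by at most $8272\sqrt{2L}\,2^{-b}$.

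Now assign all columns to the interval $[N]$ and recurse. If a set $M$ is assigned to an interval $I$ with $|I|>1$, split $I$ into nearly equal intervals $I_1,I_2$. Assign $M'$ to $I_1$, using $\theta=|I_1|/|I|$, and assign the rest to $I_2$. Each column $i$ ends at a singleton $\{\omega_i\}$.

Fix $x$. Let $\phi_I$ be the fraction of elements of $I$ that are at most $x$, and let
$$E_I=\sum_{i\in M}a_i\big(\mathbf 1[\omega_i\le x]-\phi_I\big).$$
Since $\phi_I=\theta\phi_{I_1}+(1-\theta)\phi_{I_2}$,
$$E_I=E_{I_1}+E_{I_2}+\big(a(M')-\theta a(M)\big)(\phi_{I_1}-\phi_{I_2}).$$
At least one of $\phi_{I_1},\phi_{I_2}$ equals $0$ or $1$, and the corresponding error vanishes. So $|E_{[N]}|=O(\sqrt L\log N)$. Every interval is a difference of two prefixes. ∎

*Proof of Theorem 1.* The random schedule of §4.4 depends on the choice between late and early, on one of the 12 outcomes of Lemma 6, and on $y$.

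Fix the first two choices and a round $r$. Whether an arc is charged depends on $y$ only through comparisons of $r$, or of $T+1-r$, with $r_0$, $\lceil u\rceil$, $\lceil u^*\rceil$ and $u\pm2\lambda$. The quantities $r_0$ and $u$ are monotone in $y$, and each set $\{y:u^*\le x\}$ is a union of at most two intervals. So the arc is charged on a union of $O(1)$ intervals of $y$. All their endpoints are multiples of $1/(72T)$.

We may therefore draw $y$ from the midpoints of the $72T$ cells of this grid, without changing any charging probability. The schedule is then determined by a uniform *seed* in $[N]$, where $N=2\cdot12\cdot72T$. Order the seeds lexicographically, with $y$ last. For each arc and round, the seeds that charge the arc form $O(1)$ intervals of $[N]$.

Given $T$ and the round, this set of seeds depends only on the *class* of the arc, which records:

- whether the arc is old or new;
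- whether it is inner, in an even gate, or in an odd gate;
- for each of the 24 values of the first two choices, whether it lies on the corresponding path $P_S$.

The number of classes is bounded by an absolute constant.

Form a matrix with a column for each pair and a row for each combination of a link and a class. If $e$ lies on exactly one path of pair $i$, put $d_i/d_e$ in column $i$, in the row given by $e$ and the class of the arc containing $e$. All other entries are $0$. Apply Lemma 12, and let pair $i$ follow the schedule with seed $\omega_i$.

Fix a link $e$ and a round $1\le r\le T$. Summing over the classes and their intervals, the demand charged to $e$ by these pairs differs from its expectation under uniform seeds by $O(\sqrt L\log T)\,d_e$. The pairs that have $e$ on both paths contribute at most $B_e$. The proof of Theorem 2 bounds the charging probabilities, so (1) gives the claimed load. Rounds $0$ and $T+1$ carry the old and the new loads, respectively. ∎

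## 5 Additional Related Work

The survey of Foerster, Schmid and Vissicchio [7] covers the area. Reitblatt et al. [19] use version tags to keep each packet on a single configuration. Hong et al. [12] move splittable flows by linear interpolation, in $\lceil1/s\rceil-1$ steps when every link has slack $s$. Inequality (1) is their calculation. Theorem 2 shows that the same interpolation can be achieved in expectation by an unsplittable flow, without tags and with one update per node. Brandt, Förster and Wattenhofer [3] decide whether splittable flows can be migrated when no slack is assumed. Mizrahi and Moses [18] study the oversubscription caused by flow swaps such as the one in Theorem 3(a).

Mahajan and Wattenhofer [17] studied loop-free updates without tags. The order in Lemma 7, from the destination backwards, goes back to work on link-state routing [8]. Ludwig, Marcinkowski and Schmid [15] proved the $\Omega(L)$ lower bound, introduced relaxed loop freedom, and gave the logarithmic Peacock algorithm for it; see also [6]. The reduction to common nodes and the use of forward arcs as shortcuts come from their work, and the relaxed case of Lemma 7 adapts Peacock. These loop-freedom results do not involve capacities. Waypoint enforcement during updates was studied by Ludwig et al. [16].

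For unsplittable flows with capacities, previous theory has concentrated on exact feasibility. Amiri et al. [1, 2] proved hardness and gave algorithms for a bounded number of flows in acyclic settings. Our components and gates play a role similar to their blocks. Ceylan et al. [4] proved hardness for three acyclic flows, and gave an algorithm parameterized by the number of flows and the treewidth. Henzinger et al. [11] introduced the augmentation-speed tradeoff studied here. We know of no earlier tight bound on the number of rounds in their model as a function of an augmentation below two.

The additive form of Corollary 4 is reminiscent of the congestion-plus-dilation theorem of Leighton, Maggs and Rao [13]. Their schedules only insert delays along fixed paths, whereas we also randomize the order of the updates within each flow. The recursive splitting in Lemma 12 is standard in multicolor discrepancy [5].

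## 6 Conclusion

For sufficiently small unsplittable flows, augmentation $1+\epsilon$ permits loop-free updates in $O(L+1/\epsilon)$ rounds, and this is tight. For $R\ge192L+2$ rounds, the worst-case augmentation tends to exactly $1+1/(R-2)$ as flows become small. Waypoints change the worst-case number of rounds to $\Theta(L/\epsilon)$.

We have not optimized the constants, and plain batching gives the better bound when $\epsilon$ is large. The exact curve for $R$ between $L$ and $192L$ remains open, as does the need for the factor $\log T$ in Theorem 1. We also do not know whether $D$ can be replaced by the optimal number of loop-free rounds of the given pairs.

## References

[1] S. A. Amiri, S. Dudycz, S. Schmid, S. Wiederrecht. Congestion-free rerouting of flows on DAGs. ICALP, 2018.

[2] S. A. Amiri, S. Dudycz, M. Parham, S. Schmid, S. Wiederrecht. On polynomial-time congestion-free software-defined network updates. IFIP Networking, 2019.

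[3] S. Brandt, K.-T. Förster, R. Wattenhofer. On consistent migration of flows in SDNs. IEEE INFOCOM, 2016.

[4] E. Ceylan, K. Chatterjee, S. Schmid, J. Svoboda. Congestion-free rerouting of network flows: Hardness and an FPT algorithm. IEEE NOMS, 2024.

[5] B. Doerr, A. Srivastav. Multicolour discrepancies. Combinatorics, Probability and Computing, 2003.

[6] K.-T. Foerster, A. Ludwig, J. Marcinkowski, S. Schmid. Loop-free route updates for software-defined networks. IEEE/ACM Transactions on Networking, 2018.

[7] K.-T. Foerster, S. Schmid, S. Vissicchio. Survey of consistent software-defined network updates. IEEE Communications Surveys & Tutorials, 2019.

[8] P. François, O. Bonaventure. Avoiding transient loops during the convergence of link-state routing protocols. IEEE/ACM Transactions on Networking, 2007.

[9] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

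[10] S. Guo, E. X. Fang, J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

[11] M. Henzinger, A. Paz, A. Pourdamghani, S. Schmid. The augmentation-speed tradeoff for consistent network updates. ACM SOSR, 2022. arXiv:2211.03716.

[12] C.-Y. Hong, S. Kandula, R. Mahajan, M. Zhang, V. Gill, M. Nanduri, R. Wattenhofer. Achieving high utilization with software-driven WAN. ACM SIGCOMM, 2013.

[13] F. T. Leighton, B. M. Maggs, S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994.

[14] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European Journal of Combinatorics, 1986.

[15] A. Ludwig, J. Marcinkowski, S. Schmid. Scheduling loop-free network updates: It's good to relax! ACM PODC, 2015.

[16] A. Ludwig, M. Rost, D. Foucard, S. Schmid. Good network updates for bad packets: Waypoint enforcement beyond destination-based routing policies. ACM HotNets, 2014.

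[17] R. Mahajan, R. Wattenhofer. On consistent updates in software defined networks. ACM HotNets, 2013.

[18] T. Mizrahi, Y. Moses. Time4: Time for SDN. arXiv:1505.03421, 2015.

[19] M. Reitblatt, N. Foster, J. Rexford, C. Schlesinger, D. Walker. Abstractions for network update. ACM SIGCOMM, 2012.

[20] J. Spencer. Six standard deviations suffice. Transactions of the AMS, 1985.

## A Omitted Proofs

### A.1 Lemma 7 for Relaxed Loop Freedom

We alternate two kinds of steps, starting and ending with a cleaning step.

A *cleaning step* updates all nodes of $C$ that are not on the current walk from $v$. The walk is the same in every state of this step.

After a cleaning step, let $w_1,\dots,w_m$ be the nodes of $C$ not yet updated, in their order on the walk. Let index $m+1$ stand for leaving $C$. Following the old arc of $w_a$, and then any updated nodes, leads to index $a+1$. Following the new path from $w_a$, until it meets one of these nodes or leaves $C$, leads to some index $b$. If $b>a$, call this a *jump* covering the indices $a,\dots,b-1$.

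The new path from $w_1$ eventually leaves $C$, so every index in $\{1,\dots,m\}$ is covered by a jump. Take a minimal cover and sort it by left endpoints. Its odd members cover pairwise disjoint sets, and so do its even members. One of these two families covers at least $m/2$ indices. A *jumping step* updates the tails of that family.

In every state of a jumping step the walk visits increasing indices, so it leaves $C$. At the end of the step it takes all chosen jumps, and every covered node is either updated or off the walk. After the next cleaning step, at most $\lfloor m/2\rfloor$ nodes remain. So $2\lfloor\log_2D\rfloor+3$ steps, some possibly empty, update all of $C$.

It remains to check the exits. Let $i<i^*$, so that the walk leaves by the old gate arc both before and after step $i$. A cleaning step changes nothing. In a jumping step, $w_m$ is the tail of the old gate arc, and no chosen jump reaches index $m+1$. So in every state of the step the walk reaches $w_m$, which is not updated, and leaves by the old arc.

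Finally, either $i^*=0$ or step $i^*$ is a jumping step. In both cases step $i^*+1$ is a cleaning step. It preserves the walk, which leaves by the new gate arc. Afterwards the tail of the old gate arc is updated, so that arc is never used again. ∎

### A.2 Theorem 3(b) and Theorem 5

**The instance.** Let $n=L-3\ge2$, let $K\ge1/\delta$ be an integer, and take disjoint links $e_1,e_2$. There are $2K$ unit flows, each with private nodes $s,a_1,\dots,a_n,t$. For $K$ of the flows the paths are
$$F^o=(s,a_1,\dots,a_n,e_2,t),\qquad F^u=(s,e_1,a_n,\dots,a_1,t),$$
where a link in the list stands for its two endpoints. For the other $K$ flows, $e_1$ and $e_2$ are exchanged. All capacities are $K$. This is an $(L,\delta)$-instance.

*Proof of Theorem 3(b).* Fix a flow, and let $\rho(v)$ be the round in which node $v$ is updated. If $\rho(a_{j+1})\le\rho(a_j)$, some state contains $a_{j+1}$ but not $a_j$, and these two nodes then form a cycle. Hence $\rho(a_1)<\dots<\rho(a_n)$. ∎

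*Proof of Theorem 5, lower bounds.* We first show that a loop-free $(\times(1+\epsilon))$-valid schedule has $R\ge n/\epsilon$ rounds if $\rho(s)\le\rho(a_1)$ for every flow.

Consider a flow of the first kind. It uses $e_1$ in every round $r\ge\rho(s)$. It uses $e_2$ in every round $r\le\rho(a_n)$, because at the start of such a round its route is either $F^o$ or $(s,e_1,a_n,e_2,t)$. So it uses at least one of the two links in every round, and both in at least $n$ rounds. The same holds for the second kind. Summing the loads of $e_1$ and $e_2$ over all rounds gives
$$2K(R+n)\le2K(1+\epsilon)R,$$
and hence $R\ge n/\epsilon$.

For (a), make $a_n$ the waypoint of each flow. Updating $s,a_1,\dots,a_n$ one at a time is loop-free and enforces it. If $\rho(s)>\rho(a_1)$, the route after round $\rho(a_1)$ is $(s,a_1,t)$, which misses the waypoint. So every admissible schedule has $\rho(s)\le\rho(a_1)$.

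For (b), recall that in each round Greedy accepts every new link that closes no cycle with the currently active links. No cycle passes through $s$ or $t$. So Greedy updates both $s$ and $a_1$ in the first round in which it updates common nodes. Delaying a pair's schedule preserves $\rho(s)=\rho(a_1)$. ∎

*Proof of Theorem 5, upper bound.* Restrict each pair's own schedule to its common nodes and delete the empty rounds. At most $L$ rounds remain. All other nodes are handled in one initial and one final round.

Let $N=\lceil2/\epsilon\rceil$. Form a matrix with a column for each pair and two rows for each link $e$. One row has entries $d_i/d_e$ for the pairs moving off $e$, and the other for the pairs moving onto $e$. Apply Lemma 12, and run pair $i$ in the $\omega_i$-th of $N$ consecutive blocks of $L$ rounds.

During block $b$, a pair moving off $e$ uses it only if $\omega_i\ge b$, and a pair moving onto $e$ uses it only if $\omega_i\le b$. As in (1), the load is at most $(1+1/N)c_e+O(\sqrt L\log N)\,d_e$. This is at most $(1+\epsilon)c_e$ if $\gamma$ is small enough. The schedule has $NL+2=O(L/\epsilon)$ rounds. ∎

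### A.3 Theorem 3(c)

Let $n$ be the largest power of two with $2n-1\le L$, so that $n\ge2$ and $n>L/4$. Take an $n\times n$ Hadamard matrix whose row $M_0$ is all ones. Its other rows $M_1,\dots,M_{n-1}$ each sum to zero. For $1\le j\le n-1$ and $\sigma\in\{-1,1\}$, create a link $e_{j,\sigma}$ of capacity $n/2$, with all these links node-disjoint.

There are $n$ unit flows with private sources and terminals. The new path of flow $i$ traverses the links $e_{j,M_{ji}}$ for $j=1,\dots,n-1$ in order. Its old path traverses the links $e_{j,-M_{ji}}$ in the same order. Consecutive pieces are joined by links of capacity $n$.

Each path has $2n-1$ links, and both routings respect the capacities. The only common nodes of a pair are its source and terminal. So $D=1$, and the route of a flow is its old or its new path according to the state of its source.

In any schedule, consider the first round by whose end at least $n/2$ sources are updated. We can choose states of this round in which exactly $n/2$ sources are updated. Put $z_i=1$ for these flows and $z_i=-1$ for the others. Flow $i$ then traverses $e_{j,\sigma}$ exactly when $\sigma M_{ji}z_i=1$. So the load of this link is at least
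$$\frac n2+\frac\sigma2\langle M_j,z\rangle .$$
By orthogonality, $\sum_{j=0}^{n-1}\langle M_j,z\rangle^2=n^2$, and the term for $j=0$ vanishes. Hence $|\langle M_j,z\rangle|\ge\sqrt n$ for some $j\ge1$. For the matching sign $\sigma$, the capacity of $e_{j,\sigma}$ is exceeded by at least $\sqrt n/2\ge\sqrt L/4$. ∎
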